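# A Tight Lower Bound for Gradual Acceleration of High-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal $p$-th order method of Kovalev and Gasnikov (2022) has error $\mathcal O(K^{-(3p+1)/2})$ after $K$ iterations, and its inner loop makes $\mathcal O(1)$ tensor steps on average. We determine what is lost when the inner loop has to be short at every iteration.

We study *gradual* methods. These are deterministic methods with the same outer loop, with momentum weights of order $1/k$, and with gradient weights that start moderately and grow polynomially. Both weights change by a factor $1+\mathcal O(1/k)$ per iteration. They may be chosen adaptively, and the gradient may be clipped or damped. Suppose that, on affine functions, one iteration reaches no farther than about $m$ tensor steps. We prove that the error is then $\Omega(m^{-p}K^{-(p+1)})$ for every output rule, already in dimension $\mathcal O(\log^2K)$, and that this bound is attained.

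It follows that the longest inner loop of the optimal method has worst-case length $\Theta(K^{(p-1)/(2p)})$. The same construction shows that the worst-case error of the cubic Newton method with Nesterov momentum tends to infinity. In contrast, one comparison of function values per iteration gives the optimal rate with a single tensor step.

## 1 Introduction

Fix an integer $p\ge2$ and consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and its $p$-th derivative is $L_p$-Lipschitz. An oracle call returns the value of $f$ and its first $p$ derivatives at one point. Accelerated methods for (1) come with two different rates.

**Methods with rate $K^{-(p+1)}$.** Nesterov (2008, 2021) obtained this rate by accelerating the cubic Newton method of Nesterov and Polyak (2006) and its high-order analogue. For $p=2$, Doikov (2026) obtained it with one regularized Newton step per iteration and predetermined momentum.

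**Methods with rate $K^{-(3p+1)/2}$.** This rate is the best possible (Arjevani et al., 2019). Monteiro and Svaiter (2013) and Gasnikov et al. (2019) reached it at the cost of a binary search. Carmon et al. (2022) replaced the search by a guessed step size, and they damp the update when the guess fails. Chen et al. (2026) and Agafonov et al. (2026) extend this approach to inexact Hessians. Kovalev and Gasnikov (2022) instead fix all the weights in advance. Their method adapts only through the length of an inner loop, which is bounded on average.

**Lower bounds for restricted methods.** Oracle lower bounds cannot separate these two groups. For first-order methods, Arjevani and Shamir (2016) proved lower bounds under restrictions on the coefficients. The work closest to ours in spirit is that of Goujaud et al. (2023), who rule out acceleration of the heavy-ball method by constructing cycles. We also build a function around a bad trajectory. In our setting the update is nonlinear in the gradient, and its parameters may react to the trajectory.

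### 1.1 Main Contribution: The Price of a Bounded Inner Loop

The amortized analysis of Kovalev and Gasnikov (2022) raises the following question.

> *Can the inner loop be cut to a constant length without losing the optimal rate, perhaps after retuning the weights or damping the gradient update?*

We show that the answer is no for all gradual methods (Definition 1). For this class we find the exact dependence of the error on the number of iterations and on the length of the inner loop. We also show that a small step outside the class restores the optimal rate.

**Table 1.** Worst-case error after $K$ iterations. The factor $L_pR^{p+1}$ is omitted.

| Method | Tensor steps per iteration | Error |
|---|---|---|
| Nesterov (2021) | $1$ | $\mathcal O(K^{-(p+1)})$ |
| Kovalev and Gasnikov (2022) | $\mathcal O(1)$ on average | $\mathcal O(K^{-(3p+1)/2})$ |
| Deterministic methods (Arjevani et al., 2019) | $\mathcal O(1)$ oracle calls | $\Omega(K^{-(3p+1)/2})$ |
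| **Gradual methods (Theorem 2)** | reach $m$ | $\Omega(m^{-p}K^{-(p+1)})$ |
| **Algorithm 1, retuned (Theorem 5)** | at most $m$ | $\mathcal O(m^{-p}K^{-(p+1)})$ |
| **Tensor step with momentum, last iterate (Theorem 3)** | $1$ | $\Omega(K^{1-1/p})$ |
| **Algorithm 2, not gradual (Theorem 6)** | $1$ | $\mathcal O(K^{-(3p+1)/2})$ |

The rest of the paper has three parts: **(i)** Section 2 sets the notation; **(ii)** Section 3 recalls the optimal method and defines gradual methods; **(iii)** Section 4 states the lower bounds and the matching upper bounds. The proofs are in the appendix.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and all methods start at the origin.

**Assumption 1.** The function $f$ is convex and $p$ times continuously differentiable. For all $x,x'$ and all unit vectors $v$,
$$|\nabla^pf(x)[v]^p-\nabla^pf(x')[v]^p|\le L_p\|x-x'\|.$$

**Assumption 2.** Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

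Write $\hat L=L_p/(p-1)!$ and $A_\lambda(x;y)=f(x)+\|x-y\|^2/(2\lambda)$. Let $\Phi^p_\varphi(\cdot;z)$ be the Taylor polynomial of degree $p$ of a function $\varphi$ at $z$. The *tensor step* is
$$\mathcal T_\varphi(z)=\arg\min_x\ \Phi^p_\varphi(x;z)+\frac{pM}{(p+1)!}\|x-z\|^{p+1}.$$
We take $M=L_p$ unless stated otherwise.

For $\varphi=A_\lambda(\cdot;y)$ the minimized function is strongly convex (Nesterov, 2021, Theorem 1). Its optimality condition and the Taylor bound $\|\nabla\varphi(x)-\nabla\Phi_\varphi^p(x;z)\|\le L_p\|x-z\|^p/p!$ show that $z^+=\mathcal T_\varphi(z)$ satisfies
$$\big\|\nabla\varphi(z^+)+\hat L\|z^+-z\|^{p-1}(z^+-z)\big\|\le\tfrac12\hat L\|z^+-z\|^p.\tag{2}$$

## 3 Tensor Methods with a Bounded Inner Loop

### 3.1 The Optimal Tensor Method

A positive sequence $\eta_k$ defines the parameters
$$\beta_{-1}=0,\qquad\beta_k=\beta_{k-1}+\eta_k,\qquad\alpha_k=\eta_k/\beta_k,\qquad\lambda_k=\alpha_k\eta_k.\tag{3}$$

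> **Algorithm 1** (Kovalev and Gasnikov, 2022, Algorithm 4 with $\sigma=1/2$).
> Set $x^0=x_f^0=0$. For $k=0,1,\dots$:
> 1. Set $x_g^k=\alpha_kx^k+(1-\alpha_k)x_f^k$, $A=A_{\lambda_k}(\cdot;x_g^k)$ and $z_0=x_g^k$.
> 2. For $t=0,1,\dots$, compute $z_{t+1/2}=\mathcal T_A(z_t)$. Stop if $\|\nabla A(z_{t+1/2})\|\le\|z_{t+1/2}-z_0\|/(2\lambda_k)$. Otherwise set
> $$z_{t+1}=z_t-\frac{\nabla A(z_{t+1/2})}{\hat L\|z_{t+1/2}-z_t\|^{p-1}}.$$
> 3. Set $T^k=t+1$, $x_f^{k+1}=z_{t+1/2}$ and $x^{k+1}=x^k-\eta_k\nabla f(x_f^{k+1})$.

Let $\Delta_k$ be the distance from $x_g^k$ to the minimizer of $A_{\lambda_k}(\cdot;x_g^k)$.

**Theorem 1** (Kovalev and Gasnikov, 2022, Theorems 3 and 4). *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$2\beta_{K-1}(f(x_f^K)-f^*)+\frac13\sum_{k<K}\alpha_k^{-2}\Delta_k^2\le R^2.$$
*For an explicit constant $c_p>0$, the schedule*
$$\eta_k=\frac{c_p(k+1)^{(3p-1)/2}}{L_pR^{p-1}}\tag{4}$$
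*gives $\sum_{k<K}T^k\le2K+1$.*

### 3.2 Gradual Methods

One can try to shorten the inner loop in several ways. The loop can be truncated, the gradient update can be damped, or the gradient can be replaced by the displacement of the tensor step. To treat all these attempts together, we describe a method only by its response to affine functions.

Consider a deterministic method that maintains points $x^k$ and $x_f^k$, with $x^0=x_f^0=0$. At the start of iteration $k$ it uses all past oracle answers to choose a number $\alpha_k\in(0,1]$ and a *gain* $B_k\colon(0,\infty)\to(0,\infty)$. It then forms
$$x_g^k=\alpha_kx^k+(1-\alpha_k)x_f^k.$$
In an *affine run*, all calls within one iteration are answered according to one nonconstant affine function. This function may change arbitrarily between iterations.

**Definition 1.** Let $a,m\ge1$ and $\rho(\gamma)=m(p!\,\gamma/L_p)^{1/p}$. The method is *$a$-gradual with reach $m$* if every affine run has the following properties.

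**(G1) Local steps.** Let $g$ be the gradient at iteration $k$ and let $\gamma=\|g\|$. All calls of this iteration are at distance less than $\rho(\gamma)$ from $x_g^k$. For some $b_k$ with $|b_k|<\rho(\gamma)$,
$$x_f^{k+1}=x_g^k-b_k\,g/\gamma,\qquad x^{k+1}=x^k-\alpha_kB_k(\gamma)\,g.$$

**(G2) Slow variation.** We have $1/a\le(k+1)\alpha_k\le a$. For all $l\ge k$ and $\gamma,\gamma'>0$,
$$\Big|\log\frac{\alpha_l}{\alpha_k}\Big|\le a\log\frac{l+1}{k+1},\qquad\Big|\log\frac{B_l(\gamma')}{B_k(\gamma)}\Big|\le a\log\frac{l+1}{k+1}+a\Big|\log\frac{\gamma'}{\gamma}\Big|.$$

**(G3) Moderate start and polynomial growth.** If $\rho(\gamma)\le R$, then $\gamma B_0(\gamma)\le a\rho(\gamma)$. For all $l\ge k$ and $\gamma>0$,
$$B_l(\gamma)\ge\frac1a\Big(\frac{l+1}{k+1}\Big)^{1/a}B_k(\gamma).$$

The gain plays the role of $\beta_k$. Its dependence on $\gamma$ expresses clipping or damping, and it need not be monotone in $\gamma$. The definition does not restrict what the method does once it observes curvature.

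**Lemma 1.** *The following methods are gradual.*

**(a)** *Algorithm 1 with the inner loop stopped after at most $m$ steps and with $\eta_k=\eta(k+1)^{s-1}$, where $s\ge1$ and $\eta\le Cm^p/(L_pR^{p-1})$. The reach is $m$, and $a$ depends only on $p$, $s$ and $C$.*

**(b)** *The tensor method with Nesterov momentum, for any fixed $M>0$ and $n\ge1$:*
$$x_f^{k+1}=\mathcal T_f(x_g^k),\qquad x_g^{k+1}=x_f^{k+1}+\frac{k}{k+n+1}(x_f^{k+1}-x_f^k).\tag{5}$$

The class excludes randomization, restarts, line searches and abrupt changes of the weights. It also excludes the methods of Nesterov (2008, 2021), which apply a nonlinear map to the sum of the gradients. Our lower bounds make no claim about these.

## 4 The Lower Bound and Its Tightness

### 4.1 The Key Idea

We first give the intuition. Regard $q_k=x^k-x_f^k$ as the momentum of a particle. While the particle crosses an affine piece of slope $\gamma$, the energy
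$$\tfrac12\|q_k\|^2+B_k(\gamma)f(x_f^k)$$
is almost conserved over short times. There are two ways to feed energy into the motion.

- If the gain varies with $\gamma$, we let the particle climb where the gain is small and descend where it is large. It returns to its original height with more momentum.
- If the gain is almost constant over a long range of slopes, then the steps at the steep end are coarse. The discretization itself then adds energy.

Damping removes the second effect only by creating the first. In both cases the surplus exceeds the losses, and the particle can be kept away from the solution. It moves fast enough to jump over the boundaries between the pieces, so the method never observes curvature.

### 4.2 The Lower Bound

**Theorem 2.** *There are $c,C>0$, depending only on $p$ and $a$, with the following property. Let $K\ge1$ and $d\ge C\log^2(K+1)$. Take any $a$-gradual method with reach $m$, and let $\hat x$ be any deterministic function of the oracle answers in its first $K$ iterations. Then some $f$ satisfying Assumptions 1 and 2 has*
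$$f(\hat x)-f^*\ge\frac{c\,L_pR^{p+1}}{m^pK^{p+1}}.$$

In particular, it does not help to return the best iterate or an average. A method whose gain aims at a faster polynomial rate behaves much worse at its last iterate.

**Theorem 3.** *Take an $a$-gradual method with reach $m$. Suppose that, for some $s>p+1$ and $c_0>0$, every affine run satisfies*
$$B_k(\gamma)\ge c_0\min\{(k+1)^s,\ (k+1)^2\gamma^{1/p-1}\}\quad\text{for all }k\text{ and }\gamma.\tag{6}$$
*Then, for every $N\ge N_0$ and $d\ge C\log^2N$, some $f$ satisfying Assumptions 1 and 2 has*
$$f(0)-f^*\le L_pR^{p+1},\qquad f(x_f^N)-f^*\ge cN^{1-1/p}.$$
*The positive constants $c,C,N_0$ depend only on $p,a,m,s,c_0,L_p,R$. The function $f$ depends on $N$.*

Condition (6) holds for Algorithm 1 with schedule (4) and any fixed bound on the inner loop. It also holds for method (5), which for $p=2$ is the cubic Newton method with Nesterov momentum.

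### 4.3 The Exact Length of the Inner Loop

Theorem 2 of Kovalev and Gasnikov (2022) bounds $T^k-1$ by a multiple of $(\lambda_kL_p\Delta_k^{p-1})^{2/p}$. To match our lower bound, we halve this exponent.

**Theorem 4.** *Under Assumption 1, Algorithm 1 satisfies*
$$T^k\le1+C(\lambda_kL_p\Delta_k^{p-1})^{1/p},$$
*where $C$ depends only on $p$.*

**Theorem 5.** *Let Assumptions 1 and 2 hold. The constants below depend only on $p$.*

**(a)** *There is $c>0$ such that, for every integer $m\ge1$, Algorithm 1 with $\eta_k=cm^p(k+1)^p/(L_pR^{p-1})$ satisfies $T^k\le m$ for all $k$, and*
$$f(x_f^K)-f^*=\mathcal O\Big(\frac{L_pR^{p+1}}{m^pK^{p+1}}\Big).$$

**(b)** *With schedule (4), the supremum of $\max_{k<K}T^k$ over all $d$ and $f$ is $\Theta(K^{(p-1)/(2p)})$.*

By Lemma 1 and part (a), Theorem 2 is tight in both $m$ and $K$ once $a$ exceeds a constant depending on $p$. For $p=2$, part (b) says that a single inner loop can take order $K^{1/4}$ steps, although the average is at most three.

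### 4.4 One Comparison Restores the Optimal Rate

The next method uses the weights (3) and makes one tensor step per iteration. It leaves the gradual class because it may decline to move. The damping factor comes from Carmon et al. (2022), and the comparison comes from the monotone FISTA of Beck and Teboulle (2009). Unlike in Carmon et al. (2022), damping does not alter the later weights.

> **Algorithm 2.** Set $x^0=x_f^0=0$ and $\eta_k=\eta(k+1)^{(3p-1)/2}$. For $k=0,1,\dots$:
> 1. Set $x_g^k=\alpha_kx^k+(1-\alpha_k)x_f^k$ and $z^k=\mathcal T_{A_{\lambda_k}(\cdot;x_g^k)}(x_g^k)$.
> 2. Set $\theta_k=1/\max\{1,\ 2\lambda_k\hat L\|z^k-x_g^k\|^{p-1}\}$ and $x^{k+1}=x^k-\theta_k\eta_k\nabla f(z^k)$.
> 3. Set $x_f^{k+1}=z^k$ if $f(z^k)\le f(x_f^k)$, and $x_f^{k+1}=x_f^k$ otherwise.

**Theorem 6.** *Let $\eta=c/(L_pR^{p-1})$, where $c>0$ is a suitable constant depending only on $p$. Under Assumptions 1 and 2, Algorithm 2 satisfies*
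$$f(x_f^K)-f^*=\mathcal O\big(L_pR^{p+1}K^{-(3p+1)/2}\big).$$
*If step 3 is replaced by $x_f^{k+1}=z^k$, the method is gradual and satisfies (6). Its worst-case error then tends to infinity.*

# Appendix

## A Proof of Lemma 1

**(a)** Comparing the sum $\beta_k$ with an integral gives
$$\frac\eta s(k+1)^s\le\beta_k\le\eta(k+1)^s,\qquad\frac1{k+1}\le\alpha_k\le\frac s{k+1}.\tag{7}$$
For $k\ge1$ we also have $\log(\beta_k/\beta_{k-1})\le\eta_k/\beta_{k-1}=\mathcal O(1/k)$. The gain is $B_k\equiv\beta_k$, so (G2) and the growth condition follow. If $\rho(\gamma)\le R$, then
$$\gamma B_0\le C\rho(\gamma)^p/R^{p-1}\le C\rho(\gamma).$$

On an affine function, $A$ is quadratic and equals its Taylor polynomial. Hence $z_{t+1}=z_{t+1/2}$, and each step moves along $-g$ towards the minimizer of $A$ without passing it. The step length $r_t$ satisfies $\hat Lr_t^p=\|\nabla A(z_{t+1/2})\|\le\gamma$. Thus $r_t<\rho(\gamma)/m$, which gives (G1).

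**(b)** Method (5) corresponds to $\alpha_k=n/(k+n)$ and $x^{k+1}=x^k+(x_f^{k+1}-x_g^k)/\alpha_k$. In an affine run,
$$b_k=\big((p-1)!\,\gamma/M\big)^{1/p},\qquad B_k(\gamma)=\frac{b_k}{\alpha_k^2\gamma}.$$
These formulas give (G1)–(G3) for large enough $m$ and $a$. They also give (6). ∎

## B Proofs of Theorems 2 and 3

We construct an affine run and then show that a single convex function produces it.

### B.1 Smoothing

Smoothed maxima of affine functions are a standard source of lower bounds (Agarwal and Hazan, 2018). A product kernel with dimension-free bounds also appears in Loginov et al. (2026, Lemma D.3). We prove the version that we need.

**Lemma 2.** *There is $C_0\ge1$, depending only on $p$, with the following property. For every $d$ and $\omega>0$ there is a smooth even probability density $\psi$, supported on $[-\omega,\omega]^d$, such that $F*\psi$ satisfies Assumption 1 with constant $C_0\Gamma/\omega^p$ whenever $F$ is convex and $\Gamma$-Lipschitz.*

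*Proof.* By scaling, we may take $\omega=1$. Let $\psi(z)=\prod_j\chi(z_j)$, where $\chi(s)\propto\exp(-1/(1-s^2))$ on $(-1,1)$. Convolution preserves convexity, so it suffices to prove $\int|\partial_v^p\psi|\le C_0$ for unit vectors $v$. We have
$$\frac{\partial_v^p\psi}{\psi}(z)=p!\sum_{i_1+\dots+i_d=p}\ \prod_j\frac{v_j^{i_j}}{i_j!}\,\frac{\chi^{(i_j)}(z_j)}{\chi(z_j)}.$$
Under $\psi$ the coordinates are independent. For $i\ge1$, the ratio $\chi^{(i)}/\chi$ has mean zero and finite variance.

In the second moment of the sum, a pair of multi-indices therefore contributes only if both have the same support $S$. The pairs with support $S$ contribute at most $C\prod_{j\in S}v_j^2$ in total, where $C$ depends only on $p$. Summing over $1\le|S|\le p$ gives at most $Cp$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Parameters

In this appendix, the constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p$ and $a$. The last two symbols denote positive quantities. We take $h>0$ sufficiently small in terms of these constants and put
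$$\delta=h^6,\qquad R_0=\frac R{5a^3},\qquad\omega=\frac{\delta^{5a}R_0}{aK},\qquad\Gamma=\frac{L_p\omega^p}{C_0\,p!\,m^p},\qquad\epsilon_0=\frac{\Gamma R_0}K.$$
Then $\rho(\gamma)\le\omega(\gamma/\Gamma)^{1/p}$. All slopes will be at most $\Gamma$, so $|b_k|<\omega$. Define also
$$\bar\gamma_t=\frac\Gamma{\max\{t,K\}},\qquad W_t=\bar\gamma_t^2B_t(\bar\gamma_t).$$
We construct at least $N\ge K$ iterations under the following hypothesis:
$$N=K,\quad\text{or}\quad W_t\ge\epsilon_0\text{ for all }t\ge K\text{ in every affine run.}\tag{8}$$

Write $y_k=x_g^k$ and $q_k=x^k-x_f^k$. By (G1), an iteration with gradient $g$ of norm $\gamma$ reads
$$\begin{aligned}y_k&=x_f^k+\alpha_kq_k,\qquad x_f^{k+1}=y_k-b_kg/\gamma,\\q_{k+1}&=(1-\alpha_k)q_k-\alpha_kB_k(\gamma)g+b_kg/\gamma.\end{aligned}\tag{9}$$
In particular, all iterates lie in the span of the past gradients.

The run consists of phases $j=0,\dots,J$. Phase $j$ occupies the iterations $u_j\le k<u_{j+1}$. It uses an affine function $\ell_j$ with gradient $g_j$ of norm $\gamma_j$. We use orthonormal vectors $e_*,e_0,e_0',e_1,e_1',\dots$, with
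$$g_0\in\operatorname{span}(e_0,e_0'),\qquad g_j\in\operatorname{span}(e_{j-1},e_j,e_j')\quad(j\ge1).$$
The *momentum* and the *height* at the end of phase $j$ are
$$D_j=\langle q_{u_{j+1}},e_j\rangle,\qquad H_j=\ell_j(x_f^{u_{j+1}}).$$

The method receives its answers from $\ell_j-\ell_0(0)$. This lets us fix the constant $\ell_0(0)$ at the end of phase $0$. The common shift does not affect the error.

To a time $t$ we attach the reference values
$$\bar\gamma=\bar\gamma_t,\qquad\bar B=B_t(\bar\gamma),\qquad\bar D=\delta\bar\gamma\bar B,\qquad\bar E=\bar D^2/\bar B=\delta^2W_t.$$
We call $t=u_{j+1}$ *ready* if
$$t\ge\delta^{-4},\qquad W_t\ge\epsilon_0/a,\qquad|D_j/\bar D-1|\le h^3,\qquad|H_j/\bar E-2h|\le h^3.$$
At a ready time, $\bar D=\delta W_t/\bar\gamma\ge\delta R_0t/(aK)$. Hence
$$t\omega\le\delta^3\bar D.\tag{10}$$

### B.3 The Initial Phase

Fix a plane and a unit vector $w$ in it. Let $\gamma_0=\Gamma/K$ and $g_0=-\gamma_0w$. Phase $0$ ends at the first time $t_0\le K$ with $W_{t_0}\ge\epsilon_0$, that is, with $\gamma_0B_{t_0}(\gamma_0)\ge R_0$. If there is no such time, it ends at time $K$.

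For every iteration $k$ of this phase, (G2) and (G3) give
$$\|x^{k+1}\|=\sum_{i\le k}\alpha_i\gamma_0B_i(\gamma_0)\le a^2R_0\sum_{i\le k}\frac{(i+1)^{1/a-1}}{(k+1)^{1/a}}\le a^3R_0.$$
Therefore $\|y_k\|$ and $\|x_f^{k+1}\|$ are at most $a^3R_0+K\omega\le2a^3R_0$.

**If $t_0$ does not exist,** then $N=K$ by (8), and the construction is complete. We set $J=0$, $e_0'=w$ and
$$\ell_0(x)=\gamma_0(3a^3R_0-\langle w,x\rangle).$$
Then $\ell_0(y_k)\ge\epsilon_0$ for all $k<K$.

**If $t_0$ exists,** (G3) gives $\gamma_0B_0(\gamma_0)\le a\omega\le\delta^{5a}R_0$. By (G2), it follows that $t_0\ge\delta^{-4}$ and that $\gamma_0B_k(\gamma_0)=\Theta(R_0)$ for $t_0/4\le k\le t_0$.

Put $Q_k=\langle q_k,w\rangle$ and $Y_k=\langle y_k,w\rangle$. Unrolling (9) shows that $Q_k\ge-k\omega$ for $k\le t_0$, and that $Q_k=\Theta(R_0)$ for $t_0/2\le k\le t_0$. The increment
$$Y_{k+1}-Y_k=b_k+\alpha_{k+1}Q_{k+1}$$
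is thus at least $-(1+a)\omega$ throughout the phase, and it is $\Omega(R_0/t_0)$ when $k\ge t_0/2$. Since $Y_0=0$ and $t_0\omega\le\delta^5R_0$, we obtain
$$\max_{k<t_0}Y_k=Y_{t_0-1}=\Theta(R_0).\tag{11}$$

Take the reference values at $t_0$ and let $\xi=\bar D/Q_{t_0}=\Theta(\delta)$. Choose the basis $e_0,e_0'$ of the plane so that $w=\xi e_0+\sqrt{1-\xi^2}\,e_0'$, and set
$$\ell_0(x)=2h\bar E+\langle g_0,x-x_f^{t_0}\rangle.$$
Then $D_0=\bar D$ and $H_0=2h\bar E$, so $t_0$ is ready. Here $\bar E=\Theta(\delta^2\epsilon_0)$.

In both cases,
$$\ell_0(4a^3R_0e_0')\le-\epsilon_0.\tag{12}$$

### B.4 One Turn

Each later phase $j$ is a *turn*, which transfers the momentum from $e_{j-1}$ to $e_j$. Fix a ready time $t$ and its reference values. A turn is specified by a slope $\gamma$, a target height $H^*$ and a number $U>0$. Abbreviate
$$u=u_j,\qquad\alpha=\alpha_u,\qquad B=B_u(\gamma),\qquad D=D_{j-1},\qquad H=H_{j-1}.$$
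We require
$$\begin{gathered}t\le u\le2t,\qquad\bar\gamma\le\gamma\le2\delta^2t\bar\gamma,\qquad|\log(B/\bar B)|\le3h,\\|D/\bar D-1|\le2h,\qquad|H^*-H|\le2h\bar E.\end{gathered}\tag{13}$$
Since $t\bar\gamma\le\Gamma$, this implies $\gamma\le\Gamma$. Two quantities, both at most $2\delta$, will measure the discretization effect and the errors:
$$\kappa=\frac\gamma{\delta t\bar\gamma},\qquad\zeta=\frac{\delta\bar\gamma}\gamma+\delta^3\Big(\frac\gamma{t\bar\gamma}\Big)^{1/p}.$$

The length $\tau$ of the turn is the least integer such that
$$P:=\tau\alpha\gamma B\ge\sqrt{2D^2-2B(H^*-H)}.$$
Put $G=\sqrt{P^2-D^2}$, which does not depend on $U$. For any $U$ with
$$\zeta\bar D^2/h\le U^2\le h\bar D^2,\tag{14}$$
define
$$g_j=\frac\gamma P\Big(De_{j-1}-\sqrt{G^2-U^2}\,e_j-Ue_j'\Big),\qquad\ell_j(x)=H-10\gamma\omega+\langle g_j,x-x_f^u\rangle.$$
Then $\|g_j\|=\gamma$. The component along $e_j'$ will keep $\ell_j$ from becoming active again.

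**Lemma 3.** *Let $\Pi$ be the projection onto $\operatorname{span}(e_{j-1},e_j,e_j')$. Under (13) and (14), we have $P=\sqrt2\bar D(1+\mathcal O(h))$, $\tau=\Theta(1/\kappa)$ and $\tau/t=\mathcal O(\zeta)$. For $0\le i\le\tau$,*
$$\Pi q_{u+i}=\Big(1-\frac i\tau\Big)De_{j-1}+\frac i\tau\Big(\sqrt{G^2-U^2}\,e_j+Ue_j'\Big)+\mathcal O(\zeta\bar D).\tag{15}$$
*Moreover,*
$$\begin{aligned}H_j&=H^*+\mathcal O((\kappa+\zeta)\bar E),\\G^2&=D^2-2B(H_j-H)+\Theta(\kappa\bar D^2)+\mathcal O(\zeta\bar D^2),\\D_j^2&=G^2-U^2+\mathcal O(\zeta\bar D^2).\end{aligned}\tag{16}$$

*Proof.* We have $\alpha=\Theta(1/t)$ and $\alpha\gamma B=\Theta(\kappa\bar D)$. The choice of $\tau$ therefore gives
$$P^2=2D^2-2B(H^*-H)+\mathcal O(\kappa\bar D^2).\tag{17}$$
The claims about $P$ and $\tau$ follow, because $1/(\kappa t)=\delta\bar\gamma/\gamma\le\zeta$.

During the turn, (G2) gives $\alpha_k=\alpha(1+\mathcal O(\zeta))$, $B_k(\gamma)=B(1+\mathcal O(\zeta))$ and $\sum_k\alpha_k=\mathcal O(\zeta)$. From (10) and $\Gamma\ge t\bar\gamma$ we get
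$$|b_k|\le\zeta\bar D/t,\qquad\gamma\omega\le\delta^3\kappa\bar E.\tag{18}$$
Unrolling (9) now yields
$$\Pi q_{u+i}=De_{j-1}-\frac{iP}{\tau\gamma}\,g_j+\mathcal O(\zeta\bar D).$$
This is (15), and the case $i=\tau$ gives the last line of (16).

It also gives $\langle g_j,q_{u+i}\rangle=\gamma\big(D^2/P-iP/\tau+\mathcal O(\zeta\bar D)\big)$. We substitute this into
$$H_j-H=-10\gamma\omega+\sum_{k=u}^{u+\tau-1}\big(\alpha_k\langle g_j,q_k\rangle-\gamma b_k\big)$$
and use $\tau\alpha\gamma=P/B$ together with (18). The result is
$$2B(H_j-H)=2D^2-P^2+P^2/\tau+\mathcal O\big((\zeta+\delta^3\kappa)\bar D^2\big).$$
Since $P^2/\tau=\Theta(\kappa\bar D^2)$ and $P^2=D^2+G^2$, this is the second line of (16). Combined with (17), it gives the first line. ∎

### B.5 One Cycle

A *cycle* is a sequence of turns that starts at a ready time $t$. Let $\gamma^{(i)}=\bar\gamma e^{ih/a}$. Let $I\ge1$ be the first index at which one of the following holds.

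- **Case 1:** $|\log(B_t(\gamma^{(I)})/\bar B)|\ge h$. We let $\sigma\in\{-1,1\}$ be the sign of this logarithm and put $n=1$.
- **Case 2:** Case 1 fails and $\gamma^{(I)}\ge\delta^2t\bar\gamma$. We put $\sigma=0$ and $n=\lceil h^2/\delta\rceil$.

By (G2) and the minimality of $I$, all $i\le I$ satisfy
$$|\log(B_t(\gamma^{(i)})/\bar B)|\le2h,\qquad\gamma^{(i)}\le2\delta^2t\bar\gamma.$$

The turns of the cycle have the slopes
$$\gamma^{(0)},\dots,\gamma^{(I-1)},\ \underbrace{\gamma^{(I)},\dots,\gamma^{(I)}}_{n\text{ top turns}},\ \gamma^{(I-1)},\dots,\gamma^{(0)}.$$
The first $I$ turns have the target $(2+\sigma)h\bar E$, and the others have the target $2h\bar E$. We take $U^2=\zeta\bar D^2/h$ in every turn but the last. In the last turn we take $U^2=G^2-\bar D^2$, which discards the surplus momentum.

**Lemma 4.** *All turns of the cycle satisfy (13) and (14), and all heights lie in $[0.9h\bar E,\,3.1h\bar E]$. The cycle ends at a time $t'$ with $\Omega(\delta)\le t'/t-1\le\mathcal O(h^5)$. If $W_{t'}\ge\epsilon_0/a$, then $t'$ is ready.*

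*Proof.* Summing geometric series gives $\sum(\kappa+\zeta)=\mathcal O(\delta/h)=\mathcal O(h^5)$ over all turns other than the top turns of Case 2. Each top turn of Case 2 has $\zeta\le1/(\delta t)+\delta^3\le2\delta^3$ and $\kappa\in[\delta,2\delta]$. Together, these turns contribute $\mathcal O(\delta^2)$ to $\sum\zeta$ and $\Theta(h^2)$ to $\sum\kappa$.

We verify (13) by induction over the turns. By Lemma 3, the time elapsed since $t$ is $\mathcal O(h^5t)$. Hence $B_u(\gamma)=B_t(\gamma)(1+\mathcal O(h^5))$. Each new height is within $\mathcal O(\delta\bar E)$ of its target. This gives the stated range of heights and all of (13) except the condition on $D$. It also follows from (16) that the total variation of the heights is $\mathcal O(h\bar E)$.

For the condition on $D$, we sum (16) over the turns of the cycle up to turn $j$. For now we use $U^2=\zeta\bar D^2/h$ in turn $j$ as well. This gives
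$$G_j^2=\bar D^2-2S_j+\Theta\Big(\sum_{i\le j}\kappa_i\Big)\bar D^2+\mathcal O(h^3\bar D^2),\qquad S_j=\sum_{i\le j}B_t(\gamma_i)(H_i-H_{i-1}).$$
The top turns have equal coefficients in $S_j$, so their terms telescope. After telescoping, we replace each remaining height by its target and the initial height by $2h\bar E$. This changes $S_j$ by $\mathcal O(h^3\bar D^2)$. Up to this error,
$$S_j=\begin{cases}\sigma h\bar D^2&\text{in the first }I\text{ turns},\\\sigma h\bar E\big(\bar B-B_t(\gamma^{(I)})\big)&\text{afterwards.}\end{cases}$$
The second expression is $-\Theta(h^2\bar D^2)$ in Case 1 and zero in Case 2. Thus $|G_j^2/\bar D^2-1|\le2h+\mathcal O(h^2)$ throughout. The last line of (16) then gives $|D_j/\bar D-1|\le2h$, which completes the induction.

At the last turn we obtain
$$G_j^2=(1+\Theta(h^2))\bar D^2.$$
The surplus comes from $S_j$ in Case 1 and from $\sum\kappa_i$ in Case 2. Since $G_j$ does not depend on the value of $U$ in turn $j$, the choice $U^2=G_j^2-\bar D^2$ is available and satisfies (14).

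With this choice, $D_j=\bar D(1+\mathcal O(\delta))$ and $H_j=(2h+\mathcal O(\delta))\bar E$. By (G2), the reference values at $t'$ differ from those at $t$ by factors $1+\mathcal O(h^5)$. This proves the claim about readiness. Finally, the first turn alone lasts $\Theta(\delta t)$ iterations. ∎

By (G3) and (8), we have $W_t\ge\epsilon_0/a$ for $t_0\le t\le N$. We can therefore start a cycle at $t_0$ and keep adding cycles until the time is at least $N$. There are $\mathcal O(\delta^{-1}\log N)$ cycles, each with $\mathcal O(h^{-1}\log N+h^{-4})$ turns. The construction thus fits in dimension $C\log^2(N+1)$, where $C$ depends only on $p$ and $a$.

### B.6 Consistency of the Answers

Put $\mu_j=3\gamma_j\omega$. For $j\ge1$, the reference values of phase $j$ are those of its cycle. For $j=0$, they are those of the first cycle.

**Lemma 5.** *Suppose that $t_0$ exists. For every iteration $k$ of phase $j$ and every $l\ne j$,*
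$$\ell_j(y_k)-\mu_j\ge h\bar E/2,\qquad\ell_j(y_k)-\mu_j\ge\ell_l(y_k)+\mu_l.\tag{19}$$
*Also, $\ell_j(0)\le-\mu_j$ for every $j\ge1$.*

*Proof.* Let $j\ge1$, $u=u_j$ and $v=u_{j+1}=u+\tau$. Statements about $\ell_{j+1}$ are omitted when $j=J$. In consecutive turns, the quantities $\gamma,\zeta,\bar D,\bar E$ differ by factors $1+\mathcal O(h)$.

*Increments.* Follow the path $x_f^u,y_u,y_{u+1},\dots,y_{v-1}$ and number its steps by $i=0,\dots,\tau-1$. By (9) and (18), step $i$ equals $\alpha_{u+i}q_{u+i}+\mathcal O(\zeta\alpha\bar D)$. We also have
$$g_j=\frac{\gamma_j}{\sqrt2}\big(e_{j-1}-e_j+\mathcal O(\sqrt h)\big),\qquad\frac{\alpha\gamma_j\bar D}{\sqrt2}=\frac{\bar E}\tau(1+\mathcal O(h)).$$
By (15), the increments in step $i$, in units of $\bar E/\tau$, are
$$\begin{aligned}\ell_j&:\quad1-2i/\tau+\mathcal O(\sqrt h),\\\ell_{j+1}&:\quad i/\tau+\mathcal O(\sqrt h),\\\ell_{j-1}&:\quad\text{at most }-1+i/\tau+\mathcal O(\sqrt h).\end{aligned}\tag{20}$$
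For $j\ge2$, the last line uses that the components of $q_k$ along $e_{j-2}$ and $e_{j-1}'$ are $\mathcal O(\sqrt h\bar D)$. This holds at time $u$ by (15), and these components only shrink afterwards. For $j=1$, the component along $e_0'$ is $\Theta(R_0)$. Hence $\langle g_0,q_k\rangle=-\Theta(\gamma_0\bar D/\delta)$ for $u\le k\le v$, which is stronger than needed.

*The active function stays high.* The increments of $\ell_j$ have a nonnegative sum over steps $0,\dots,i$ when $i\le\tau/2$. They have a nonpositive sum over steps $i+1,\dots,\tau-1$ when $i\ge\tau/2$. Since $\|x_f^v-y_{v-1}\|\le\omega$, it follows that
$$\ell_j(y_k)\ge\min\{H_{j-1},H_j\}-10\gamma_j\omega.$$
Lemma 4 and (18) now give the first inequality in (19).

*The two neighbours.* By (20), every nonempty initial sum of the increments of $\ell_j-\ell_{j-1}$ is at least $\bar E/(3\tau)$. Using (18) and $\tau=\Theta(1/\kappa)$, we get
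$$(\ell_j-\ell_{j-1})(y_k)\ge\frac{\bar E}{3\tau}-10\gamma_j\omega\ge\mu_j+\mu_{j-1}.$$
Every terminal sum of the increments of $\ell_j-\ell_{j+1}$ is nonpositive. Therefore
$$\begin{aligned}(\ell_j-\ell_{j+1})(y_k)&\ge(\ell_j-\ell_{j+1})(y_{v-1})\\&\ge10\gamma_{j+1}\omega-(\gamma_j+\gamma_{j+1})\omega\ge\mu_j+\mu_{j+1}.\end{aligned}\tag{21}$$

*Future functions.* By (20), $\ell_{j+1}$ rises by at least $\bar E/3$ between $x_f^u$ and $x_f^v$. It ends below $3.1h\bar E$, so $\ell_{j+1}(x_f^u)\le-\mu_{j+1}$. The gradient $g_{j+1}$ is orthogonal to $x_f^u$ and to all earlier iterates. Hence
$$\ell_{j+1}(y_k)=\ell_{j+1}(0)\le-\mu_{j+1}\qquad(k<u).\tag{22}$$

*Past functions.* In the same way, (20) gives $\ell_{j-1}(x_f^v)\le-\mu_{j-1}$. We claim that $\langle g_{j-1},q_v\rangle\le0$. For $j=1$ this was shown above.

For $j\ge2$, apply (15) to turns $j-1$ and $j$. The components of $q_v$ along $e_{j-2}$ and $e_{j-1}$ are $\mathcal O(\zeta\bar D)$, and its component along $e_{j-1}'$ is at least $U_{j-1}/2$. By (14),
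$$\langle g_{j-1},q_v\rangle\le\gamma_{j-1}\Big(\mathcal O(\zeta\bar D)-\frac{U_{j-1}^2}{2P_{j-1}}\Big)\le\gamma_{j-1}\zeta\bar D\big(\mathcal O(1)-\Omega(1/h)\big)<0.$$
All gradients used from time $v$ on are orthogonal to $g_{j-1}$. By (9), $\langle g_{j-1},q_k\rangle$ stays nonpositive, and $\ell_{j-1}$ never increases along the later iterates. Thus
$$\ell_{j-1}(y_k)\le-\mu_{j-1}\qquad(k\ge v).\tag{23}$$
Together with the first inequality in (19), the bounds (22) and (23) give the second inequality whenever $|l-j|\ge2$.

*Phase $0$.* Both $\ell_0$ and $\ell_0-\ell_1$ decrease in the direction $w$. By (11), their smallest values over the points $y_k$ of phase $0$ occur at $y_{t_0-1}$. Hence $\ell_0(y_k)\ge H_0-\gamma_0\omega$, and (21) also holds for $j=0$. With (22), this proves (19) for $j=0$.

Finally, $\langle g_1,x_f^{t_0}\rangle=\Theta(\gamma_0\xi R_0)=\Theta(\bar E/\delta)$ by (11). So $\ell_1(0)\le-\mu_1$. ∎

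### B.7 Completing the Proofs

Let $\epsilon=h\delta^2\epsilon_0/(4a)$. With the kernel $\psi$ of Lemma 2, define
$$F_\pm(x)=\max\Big\{0,\ \epsilon\Big(1\mp\frac{2\langle e_*,x\rangle}{R_0}\Big),\ \ell_0(x),\dots,\ell_J(x)\Big\},\qquad f_\pm=F_\pm*\psi.$$
The functions $F_\pm$ are convex and $\Gamma$-Lipschitz, so $f_\pm$ satisfy Assumption 1. Jensen's inequality gives $f_\pm\ge F_\pm\ge0$.

Each $g_j$ has at most three nonzero coordinates. Adding to the argument a vector of norm at most $\omega$ and a vector of $[-\omega,\omega]^d$ thus changes $\ell_j$ by at most $(1+\sqrt3)\gamma_j\omega\le\mu_j$. Under the same perturbations of $y_k$, the second entry of the maximum stays below $2\epsilon$.

If $t_0$ exists, we apply (19) and note that $h\bar E/2\ge2\epsilon$. Otherwise we use $\ell_0(y_k)-\mu_0\ge\epsilon_0/2\ge2\epsilon$. In both cases,
$$f_\pm(x)=\ell_j(x)\quad\text{whenever }\|x-y_k\|\le\omega\text{ and }k\text{ is in phase }j.$$
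By (G1) and induction on $k$, the constructed run is the run of the method on each of the two functions $f_\pm-\ell_0(0)$.

Let $x_\pm^*=4a^3R_0e_0'\pm R_0e_*$, so that $\|x_\pm^*\|\le R$. For $j\ge1$, Lemma 5 gives $\ell_j(x_\pm^*)=\ell_j(0)\le-\mu_j$. By (12), $\ell_0(x_\pm^*)\le-\mu_0$. The second entry of the maximum equals $-\epsilon$ at $x_\pm^*$. Hence $F_\pm$ vanishes on $x_\pm^*+[-\omega,\omega]^d$. It follows that $f_\pm(x_\pm^*)=0=\min f_\pm$, and Assumption 2 holds.

**Proof of Theorem 2.** Take $N=K$. The output $\hat x$ is the same for both signs. Choose the sign for which $\mp\langle e_*,\hat x\rangle\ge0$. Then
$$f_\pm(\hat x)\ge F_\pm(\hat x)\ge\epsilon=\frac{c\,L_pR^{p+1}}{m^pK^{p+1}},$$
where $c>0$ depends only on $p$ and $a$. ∎

**Proof of Theorem 3.** Here the constants may depend on all the parameters listed in the theorem. Recall that $\Gamma$ is proportional to $K^{-p}$ and $\epsilon_0$ is proportional to $K^{-p-1}$. For $t\ge K$, condition (6) gives
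$$W_t\ge c_0\min\{\Gamma^2t^{s-2},\ \Gamma^{1+1/p}t^{1-1/p}\}\ge c_1\epsilon_0\min\{K^{s-p-1},\ K^{1-1/p}\}.$$
Fix $K$ so large that the right-hand side is at least $\epsilon_0$. Then (8) holds for every $N\ge K$. Since $s-2>1$, we also have $W_t\ge c_2t^{1-1/p}$ for $t\ge K$.

Let $N>2K$. Iteration $N-1$ belongs to a cycle that starts at a time $t\ge(N-1)/2\ge K$. By (19),
$$f_+(x_f^N)\ge h\delta^2W_t/2\ge cN^{1-1/p}.$$
Finally, $f_+$ is $\Gamma$-Lipschitz, so $f_+(0)\le\Gamma R\le L_pR^{p+1}$. ∎

## C Proof of Theorem 4

Fix $k$ and let $z^*$ minimize $A$. Write $\lambda=\lambda_k$, $\Delta=\Delta_k$, $r_t=\|z_{t+1/2}-z_t\|$ and $g_t=\nabla A(z_{t+1/2})$. We count the steps $t$ at which the loop does not stop. Their number is $T^k-1$, and all indices below refer to such steps.

By (2), these steps satisfy $r_t>0$ and
$$\|z_{t+1}-z_{t+1/2}\|\le r_t/2,\qquad\|g_t\|\le\tfrac32\hat Lr_t^p.$$
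As in Kovalev and Gasnikov (2022), convexity gives
$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2+\|z_{t+1}-z_{t+1/2}\|^2-r_t^2\le\|z_t-z^*\|^2-\tfrac34r_t^2.$$
Thus $r_t\le2\Delta$ and $\|z_{t+1/2}-z^*\|\le3\Delta$.

The additional ingredient is a descent property. Put $v_t=z_t-z_{t+1}=g_t/(\hat Lr_t^{p-1})$. For $t\ge1$,
$$2\langle v_t,z_t-z_{t+1/2}\rangle\ge\|v_t\|^2+\tfrac34r_t^2,\qquad2\langle v_t,z_{t-1/2}-z_t\rangle\ge-\|v_t\|^2-\tfrac14r_{t-1}^2.$$
We add these inequalities and use convexity together with $r_t^{p-1}r_{t-1}^2\le r_t^{p+1}+r_{t-1}^{p+1}$:
$$A(z_{t-1/2})-A(z_{t+1/2})\ge\frac{\hat L}8r_t^{p-1}(3r_t^2-r_{t-1}^2)\ge\frac{\hat L}8(2r_t^{p+1}-r_{t-1}^{p+1}).$$
Hence the nonnegative sequence $V_t=A(z_{t+1/2})-A(z^*)+\hat Lr_t^{p+1}/8$ satisfies
$$V_{t-1}-V_t\ge\frac{\hat L}8r_t^{p+1},\qquad V_t\le3\Delta\|g_t\|+\frac{\hat L}8r_t^{p+1}\le5\hat L\Delta r_t^p.$$
Consequently, $\sum_{i>t}r_i^{p+1}\le40\Delta r_t^p$ for every $t$.

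Let $0<\theta\le2\Delta$, and apply this bound to the first $t$ with $r_t\in(\theta/2,\theta]$. It shows that at most $1+40\cdot2^{p+1}\Delta/\theta=\mathcal O(\Delta/\theta)$ steps have their length in this interval.

It remains to bound the step lengths from below. Strong convexity and the failure of the stopping test give
$$\Delta\le\|z_0-z_{t+1/2}\|+\|z_{t+1/2}-z^*\|\le3\lambda\|g_t\|\le\tfrac92\lambda\hat Lr_t^p.$$
So $r_t\ge r_{\min}:=(2\Delta/(9\lambda\hat L))^{1/p}$. Summing the counts over $\theta=2^{1-i}\Delta\ge r_{\min}$, $i\ge0$, yields
$$T^k-1=\mathcal O(\Delta/r_{\min})=\mathcal O\big((\lambda L_p\Delta^{p-1})^{1/p}\big).\qquad∎$$

## D Proof of Theorem 5

Theorem 1 gives $\Delta_k\le\sqrt3\,\alpha_kR$. Since $\lambda_k=\alpha_k\eta_k$, Theorem 4 implies
$$T^k\le1+\mathcal O\big(\alpha_k(\eta_kL_pR^{p-1})^{1/p}\big).\tag{24}$$

**(a)** By (7), the right-hand side of (24) is $1+\mathcal O(c^{1/p}m)$. For small $c$ this is less than $1+m$, so $T^k\le m$. The error bound follows from $f(x_f^K)-f^*\le R^2/(2\beta_{K-1})$ and (7).

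**(b)** Let $m$ be the supremum in question. With schedule (4), inequality (24) gives $m=\mathcal O(K^{(p-1)/(2p)})$.

Stopping the inner loop after $m$ steps does not change the first $K$ iterations on any admissible $f$. By Lemma 1, the truncated method is gradual with reach $m$ and with $a$ depending only on $p$. Comparing Theorems 1 and 2 gives
$$m^{-p}K^{-(p+1)}=\mathcal O(K^{-(3p+1)/2}).$$
Hence $m=\Omega(K^{(p-1)/(2p)})$. ∎

## E Proof of Theorem 6

**One iteration.** Put $F_k=f(x_f^k)-f^*$ and
$$v=z^k-x_g^k,\qquad g=\nabla f(z^k),\qquad\nu=\hat L\|v\|^{p-1},\qquad\mu=\max\{\lambda_k^{-1},2\nu\}.$$
Then $\theta_k\eta_k=1/(\alpha_k\mu)$. By (2), $\|g+(\lambda_k^{-1}+\nu)v\|\le\nu\|v\|/2$. Since $|\lambda_k^{-1}+\nu-\mu|\le\nu$, we obtain
$$\|g/\mu+v\|\le\tfrac34\|v\|.$$

The definition of $x_g^k$ gives
$$\eta_k(x^k-x^*)=\eta_k(z^k-x^*)+\beta_{k-1}(z^k-x_f^k)-\beta_kv.$$
We expand $\frac12\|x^{k+1}-x^*\|^2$, substitute this identity, and apply convexity to its first two terms. The terms in $\langle g,v\rangle$ and $\|g\|^2$ add up to $(\|g/\mu+v\|^2-\|v\|^2)/(2\alpha_k^2)$. Therefore
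$$\tfrac12\|x^{k+1}-x^*\|^2\le\tfrac12\|x^k-x^*\|^2-\theta_k\big[\beta_k(f(z^k)-f^*)-\beta_{k-1}F_k\big]-\frac{7\|v\|^2}{32\alpha_k^2}.\tag{25}$$
The comparison in step 3 ensures that $F_{k+1}\le\theta_k(f(z^k)-f^*)+(1-\theta_k)F_k$. Thus $\Psi_k=\beta_{k-1}F_k+\frac12\|x^k-x^*\|^2$ satisfies
$$\Psi_{k+1}\le\Psi_k+(1-\theta_k)\eta_kF_k-\frac{7\|v\|^2}{32\alpha_k^2}.\tag{26}$$

**The rate.** Let $s=(3p+1)/2$, $\Lambda=(5s^32^s)^{1/2}$ and $\eta=1/(2s\hat L(\Lambda R)^{p-1})$. We prove $\Psi_k\le R^2/2$ by induction. The bound holds for $k=0$, and (26) preserves it when $\theta_k=1$.

Suppose that $\theta_k<1$. By (7), $\lambda_k\le s\eta(k+1)^{3(p-1)/2}$. Hence $\|v\|>\Lambda R(k+1)^{-3/2}$, and
$$\frac{7\|v\|^2}{32\alpha_k^2}>\frac{s2^sR^2}{k+1}.$$
For $k=0$ this contradicts (25), so $\theta_0=1$. For $k\ge1$, the induction hypothesis and (7) give
$$\eta_kF_k\le\frac{\eta_kR^2}{2\beta_{k-1}}\le\frac{s2^{s-1}R^2}{k+1}.$$
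By (26), $\Psi_{k+1}\le\Psi_k$ in this case too. We conclude that
$$F_K\le\frac{R^2}{2\beta_{K-1}}=\mathcal O(L_pR^{p+1}K^{-s}).$$

**The method without the comparison.** In an affine run, the step length $b_k>0$ solves $b_k/\lambda_k+\hat Lb_k^p=\gamma$. Hence (G1) holds with $m=1$ and
$$B_k(\gamma)=\alpha_k^{-2}\min\Big\{\lambda_k,\ \frac1{2\hat Lb_k^{p-1}}\Big\}=\Theta\Big((k+1)^2\min\{\lambda_k,\ \hat L^{-1/p}\gamma^{1/p-1}\}\Big).$$
The derivatives of $\log b_k$ with respect to $\log\gamma$ and $\log\lambda_k$ lie in $[0,1]$. With the estimates of Appendix A, the first expression therefore gives (G2). Since $\lambda_k=\Theta(\eta(k+1)^{s-2})$ and $s>p+1$, the second expression gives (G3) and (6). Theorem 3 now applies. ∎
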